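# Optimal Rates for Nonsmooth Composite Optimization under Orthogonality Constraints and the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f-g+h\circ\mathcal A$ over the Stiefel manifold, where $f$ is smooth, $g$ is convex and $h$ is weakly convex. Yuan's OADMM finds an $\epsilon$-stationary point of this problem with $\mathcal O(\epsilon^{-3})$ oracle calls. We determine the optimal oracle complexity and the optimal last-iterate rate for every Kurdyka–Łojasiewicz (KL) exponent $\theta\in(0,1)$. Without knowing $\theta$, our method OSPL finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-\kappa})$ calls, where
$$\kappa=\max\Big\{1,\ \frac{4(3\theta-1)}{6\theta-1},\ \frac{5(3\theta-1)}{6\theta}\Big\}<\frac53 .$$
In particular, $o(\epsilon^{-5/3})$ calls suffice on every semi-algebraic instance. After $t$ calls, the iterate is within $\mathcal O(t^{-(1-\theta)/\max\{\theta,3\theta-1\}})$ of a critical point. A logarithmic factor appears in this rate only when $\theta<1/2$ and $\theta$ is unknown. We prove matching dimension-free lower bounds for all deterministic first-order methods.

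**Keywords:** Orthogonality Constraints; Nonsmooth Composite Optimization; KL Inequality; Oracle Complexity; Lower Bounds

## 1 Introduction

The subject of this paper is the problem
$$\min_{X\in\mathbb R^{n\times r}}F(X)\triangleq f(X)-g(X)+h(\mathcal AX)\quad\text{s.t.}\quad X\in\mathcal M\triangleq\{X:X^\top X=I_r\},\tag{1}$$
where $\mathcal A:\mathbb R^{n\times r}\to\mathbb R^m$ is linear with norm at most $\bar A$.

We keep the assumptions of Yuan (2024). (A-i) $f$ is $L_f$-smooth and $\|\nabla f\|\le C_f$ on $\mathcal M$. (A-ii) $g$ is convex and $C_g$-Lipschitz. (A-iii) $h$ is $W_h$-weakly convex and $C_h$-Lipschitz, with $C_h>0$. (A-iv) The proximal map $\mathbb P_\mu$ of $\mu h$ is available. A typical example is sparse PCA with an $\ell_1$ or $\ell_1$-minus-largest-$k$ penalty, whose data are semi-algebraic.

One *oracle call* at $(X,y,\mu)$ returns $f(X)$, $\nabla f(X)$, $g(X)$, an element of $\partial g(X)$, $\mathcal AX$, $\mathcal A^\top y$, $h(y)$ and $\mathbb P_\mu(y)$. We count all calls, including those in inner loops.

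### 1.1 Related Work

▶ **Complexity under Orthogonality Constraints.** The order $\mathcal O(\epsilon^{-3})$ is attained by smoothing (Beck & Rosset, 2023), OADMM (Yuan, 2024), inexact proximal methods (He et al., 2025; Jiang et al., 2025) and a retraction-free method (Zhu et al., 2026). Si et al. (2026) obtain $\mathcal O(\epsilon^{-2})$ when the regularizer is compatible with the normal spaces of the manifold. For Euclidean nonconvex-concave minimax problems with initial gap $\Delta$, Pan et al. (2026) show that the analogous notion of stationarity has complexity $\Theta(\epsilon^{-1}+\sqrt\Delta\,\epsilon^{-2}+\Delta\epsilon^{-5/2})$.

▶ **Convergence under the KL Inequality.** The classical theory (Attouch et al., 2010; Bolte et al., 2014) and its extension to composite problems on manifolds (He et al., 2025) give rates in outer iterations. These rates omit the growing cost of the subproblems. Tao (2026) proves whole-sequence convergence of a variable smoothing method for definable data. Yuan (2024) states KL rates for OADMM, but their proof is not valid (Remark 5.3). For convex problems with an error bound, rates in oracle calls follow from restarted smoothing (Xu et al., 2016; Renegar & Grimmer, 2022; Wu & Grimmer, 2026).

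▶ **Lower Bounds.** We use zero-chains and resisting rotations (Carmon et al., 2020; Ouyang & Xu, 2021), with linear chains inserted into a nonconvex one (Li et al., 2021). The idea of subtracting a correction term to exclude slightly infeasible stationary points is from Pan et al. (2026). For smooth functions, lower bounds under Łojasiewicz inequalities are due to Yue et al. (2023) and Masiha et al. (2026).

**Contributions.** Table 1 summarizes the results. (***i***) Under the KL inequality, we reduce the complexity exponent for Problem (1) to $\kappa\in[1,5/3)$. We need no constraint qualification and allow nonsmooth $g$. (***ii***) We prove finite length and a last-iterate rate measured in oracle calls. (***iii***) We show that both exponents are optimal for every $\theta$. To our knowledge, neither optimal exponent was known for this nonconvex class.

**Table 1.** Guarantees in oracle calls. A dash means that we know of no such rate.

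| Method | Extra hypothesis | Complexity | $\Vert X^t-X^\infty\Vert$ |
|---|---|---|---|
| Yuan (2024) | none | $\mathcal O(\epsilon^{-3})$ | see Remark 5.3 |
| He et al. (2025) | $g=0$ | $\mathcal O(\epsilon^{-3})$ | – |
| Si et al. (2026) | normal compatibility | $\mathcal O(\epsilon^{-2})$ | – |
| OSPL | KL, $\theta\le\frac12$ | $\Theta(\epsilon^{-1})$ | $\Theta(t^{-(1-\theta)/\theta})$ † |
| OSPL | KL, $\frac12\le\theta\le\frac56$ | $\Theta(\epsilon^{-4(3\theta-1)/(6\theta-1)})$ | $\Theta(t^{-(1-\theta)/(3\theta-1)})$ |
| OSPL | KL, $\frac56\le\theta<1$ | $\Theta(\epsilon^{-5(3\theta-1)/(6\theta)})$ | $\Theta(t^{-(1-\theta)/(3\theta-1)})$ |

† Up to logarithms if $\theta<\frac12$ is unknown.

## 2 Technical Preliminaries

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\partial$ is the limiting subdifferential, and $F^*=\min_{\mathcal M}F$. We write $a\lesssim b$ for $a=\mathcal O(b)$. With $\kappa$ as in the abstract, we also set
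$$\alpha\triangleq\max\{\theta,3\theta-1\},\qquad\zeta\triangleq(1-\theta)/\alpha .$$

### 2.1 Moreau Envelopes

Let $h_\mu(y)=\min_{y'}h(y')+\frac1{2\mu}\|y'-y\|^2$, $F_\mu=f-g+h_\mu\circ\mathcal A$ and $\mu_0=1/(1+2W_h)$. The following facts are standard; see Böhm & Wright (2021).

**Lemma 2.1.** For $0<\mu\le\mu_0$, the function $h_\mu$ is $C_h$-Lipschitz, $\mu^{-1}$-smooth and $2W_h$-weakly convex. Moreover, $0\le h-h_\mu\le\mu C_h^2/2$ and $\nabla h_\mu(y)=(y-\mathbb P_\mu(y))/\mu\in\partial h(\mathbb P_\mu(y))$.

### 2.2 Manifold Optimization

The projection onto the tangent space $T_X\mathcal M$ is $P_X(G)=G-\frac12X(X^\top G+G^\top X)$. We use the polar retraction $\mathrm{Retr}_X(V)=(X+V)(I_r+V^\top V)^{-1/2}$.

**Definition 2.2** (as in Yuan, 2024). A triple $(X,y,z)$ with $X\in\mathcal M$ is *$\epsilon$-stationary* if
$$\mathrm{Crit}(X,y,z)\triangleq\|\mathcal AX-y\|+\mathrm{dist}(z,\partial h(y))+\mathrm{dist}\big(0,P_X(\nabla f(X)-\partial g(X)+\mathcal A^\top z)\big)\le\epsilon .$$
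A point $X$ is *critical* if it belongs to a $0$-stationary triple.

Following Liu et al. (2019), we handle $g$ through its conjugate:
$$\Phi(Y,S)\triangleq f(Y)+h(\mathcal AY)-\langle S,Y\rangle+g^*(S)+\iota_{\mathcal M}(Y).$$
Then $\Phi(Y,S)\ge F(Y)$, with equality if $Y\in\mathcal M$ and $S\in\partial g(Y)$. If $g=0$, then $\Phi$ reduces to $F+\iota_{\mathcal M}$.

Put $\lambda=1+\bar A+L_f+C_f+C_g+C_h\bar A+4W_h\bar A^2$. For $X\in\mathcal M$ and $S\in\partial g(X)$, define on $T_X\mathcal M$ the model
$$Q_\mu(V)=f(X)-g(X)+\langle\nabla f(X)-S,V\rangle+h_\mu(\mathcal A(X+V))+\tfrac\lambda2\|V\|^2 .$$
By Lemma 2.1, it is $\frac\lambda2$-strongly convex and $L_\mu$-smooth, with $L_\mu=\lambda+\bar A^2/\mu$.

**Lemma 2.3.** (Proof in Appendix A.1) For $V\in T_X\mathcal M$ and $Y\in\mathcal M$:

**(a)** $\|\mathrm{Retr}_X(V)-X\|\le\|V\|$ and $F_\mu(\mathrm{Retr}_X(V))\le Q_\mu(V)$.

**(b)** $Q_\mu(P_X(Y-X))\le\Phi(Y,S)+\lambda\|Y-X\|^2$.

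### 2.3 Accelerated Methods

Let $Q$ be convex and $L$-smooth with a minimizer, and let $R$ be convex. We use two known results.

- $N$ steps of FISTA from $0$ give $(Q+R)(V_N)\le(Q+R)(V)+2L\|V\|^2/(N+1)^2$ for every $V$. This is Theorem 4.4 of Beck & Teboulle (2009), whose proof does not use the optimality of the comparison point.
- $N$ steps of OGM-G from $V_0$ give $\|\nabla Q(V_N)\|^2\le4L(Q(V_0)-\min Q)/(N+1)^2$ (Kim & Fessler, 2021).

## 3 The Proposed OSPL Algorithm

OSPL is a staged prox-linear method for orthogonality constraints. It uses one routine to lower $F$ and another to produce stationary triples. Let $a=1/(400\lambda)$.

> **Step**$(X,N,\mu,\eta)$. Run $N$ steps of FISTA from $0$ on $Q_\mu+\eta\|\cdot\|$ over $T_X\mathcal M$. Return $\mathrm{Retr}_X(V_N)$.

> **Certify**$(X,\epsilon)$. In round $j=0,1,\dots$, set $Z=X$ and $\mu=\min\{\mu_0,\ \epsilon/(2C_h),\ 4^ja\epsilon^2/C_h^2\}$. Then repeat the following $4^j$ times.
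>
> 1. Form $Q_\mu$ at $Z$ with $S\in\partial g(Z)$. From $0$, run $\lceil4\sqrt{L_\mu/\lambda}\rceil$ steps of FISTA and then as many steps of OGM-G. Call the result $V$.
> 2. Set $y=\mathbb P_\mu(\mathcal A(Z+V))$ and $z=\nabla h_\mu(\mathcal A(Z+V))$.
> 3. If $\|\mathcal AZ-y\|+\|P_Z(\nabla f(Z)-S+\mathcal A^\top z)\|\le\epsilon$, return $(Z,y,z)$. Otherwise set $Z\leftarrow\mathrm{Retr}_Z(V)$.

The *record* is the point of least $F$ among the end points of all unsuccessful rounds completed so far.

> **Algorithm 1 (OSPL).** Choose $X=X^0\in\mathcal M$ and any guess $\vartheta\in(0,1)$ of the KL exponent. Set $\hat\epsilon=1$. For stages $k=1,2,\dots$, set $\eta=2^{-k}$ and perform S1 and S2.
>
> **S1)** Compute $Z=\mathrm{Step}(X,2^k,\mu_0\eta^2,\eta)$. If $F(Z)+\eta\|Z-X\|\le F(X)-\eta^2$, set $X\leftarrow Z$ and repeat S1.
>
> **S2)** For $j=1,\dots,k^2$, set $w_j=\min\{k^2,1+(j-k/\vartheta)^2\}$ and $N_j=\lceil2^k/w_j\rceil$, and compute $Z_j=\mathrm{Step}(X,N_j,\mu_02^{-j},\eta)$. Replace $X$ by a minimizer of $F(Z)+\eta\|Z-X\|$ among $X$, the $Z_j$ and the record.
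>
> **Pauses.** Whenever the number $\tau$ of calls made in S1 and S2 reaches a power of two, spend $\tau$ further calls on this loop: run $\mathrm{Certify}(X,\hat\epsilon)$, output its triple, and halve $\hat\epsilon$. Abandon an unfinished run.

We write $X^t$ for the current point after $t$ calls in total. Note that $t\le3\tau$.

**Remark 3.1.** (***i***) Tangent-space subproblems come from Chen et al. (2020), and accelerated solution of smoothed prox-linear subproblems from Drusvyatskiy & Paquette (2019). Running OGM-G after a fast gradient method is due to Nesterov et al. (2021). The weighted grid in S2 resembles the convex restart scheme of Wu & Grimmer (2026). (***ii***) Every move $X\to Z$ in stage $k$ satisfies
$$\|Z-X\|\le2^k(F(X)-F(Z)).\tag{2}$$
This converts rates for the objective into rates for the iterates. (***iii***) The guess $\vartheta$ affects only a logarithmic factor in Theorem 5.2.

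**Lemma 3.2.** (Proof in Appendix A.2) Let $Z=\mathrm{Step}(X,N,\mu,\eta)$. For all $Y\in\mathcal M$, with $d=\|Y-X\|$,
$$F(Z)+\eta\|Z-X\|\le\Phi(Y,S)+\eta d+\Big(3\lambda+\frac{2\bar A^2}{\mu N^2}\Big)d^2+\frac{\mu C_h^2}2 .$$

## 4 Oracle Complexity

Since $F$ is bounded on $\mathcal M$, every stage ends and $F(X^t)$ decreases to a limit $F^\infty$. Let $X_k$ be the point at the start of stage $k$. Let $(\hat X_k,\hat S_k)$ be the point and subgradient used in its rejected S1 trial. The set $\Omega$ of cluster points of $(\hat X_k,\hat S_k)$ is nonempty and compact. Since $\partial g$ has a closed graph, $\Phi=F^\infty$ on $\Omega$.

**Definition 4.1.** The class $\mathcal P(\theta,K)$ consists of the instances of (1) with a starting point $X^0$, in any dimensions, such that $g=0$, $h$ is convex, $L_f,C_f,C_h,\bar A\le K$, $F(X^0)-F^*\le1$, and
$$(F(X)-F^*)^\theta\le K\,\mathrm{dist}(0,\partial(F+\iota_{\mathcal M})(X))\quad\text{for all }X\in\mathcal M\text{ with }F(X)\le F(X^0).$$

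**Assumption 4.2.** For some $\theta\in(0,1)$, one of the following holds.

**(a)** There are $c,\delta>0$ such that $(\Phi-F^\infty)^\theta\le c\,\mathrm{dist}(0,\partial\Phi)$ at all points within distance $\delta$ of $\Omega$ where $0<\Phi-F^\infty<\delta$. We set $\bar F=F^\infty$.

**(b)** The instance belongs to $\mathcal P(\theta,K)$. We set $\bar F=F^*$ and $c=K$.

In case (a), hidden constants may depend on the instance. In case (b), they depend only on $\theta$ and $K$.

**Remark 4.3.** By a finite covering of $\Omega$ (Bolte et al., 2014, Lemma 6), case (a) holds whenever $\Phi$ has KL exponent $\theta$ at each point of $\Omega$. If $f,g,h$ are semi-algebraic, then so is $\Phi$, and (a) holds for some $\theta<1$ (Attouch et al., 2010).

Put $\Delta_k=F(X_k)-\bar F$ and $\hat\Delta_k=F(\hat X_k)-\bar F$, so that $\Delta_{k+1}\le\hat\Delta_k\le\Delta_k$.

**Lemma 4.4.** (Proof in Appendix B.1, Progress and Cost of a Stage) Under Assumption 4.2: **(a)** $\hat\Delta_k\lesssim2^{-k/\theta}+4^{-k}$, and hence $\bar F=F^\infty$. **(b)** Stages $1,\dots,k$ use $\mathcal O(2^{k\alpha/\theta})$ calls.

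**Lemma 4.5.** (Proof in Appendix B.2, Cost of a Certificate) Let $\epsilon\le1$ and $\Delta=F(X)-F^\infty$. Within Algorithm 1, a budget of
$$\mathcal O\big(\epsilon^{-1}+\sqrt\Delta\,\epsilon^{-2}+\Delta\epsilon^{-5/2}\big)$$
calls suffices for $\mathrm{Certify}(X,\epsilon)$ to finish. Its output $(Z,y,z)$ is $\epsilon$-stationary, and $F(Z)\le F(X)+C_h\epsilon/4$.

This is the order found by Pan et al. (2026) in the Euclidean minimax setting. Here $\Delta$ is measured from $F^\infty$ rather than $F^*$, so it tends to zero even if the limit is not a global minimizer.

**Theorem 4.6.** (Proof in Appendix B.3) Under Assumption 4.2, for every $\epsilon\in(0,1]$, OSPL outputs an $\epsilon$-stationary triple $(Z,y,z)$ with $F(Z)\le F(X^0)+C_h\epsilon/4$ within $\mathcal O(\epsilon^{-\kappa})$ oracle calls.

**Remark 4.7.** On every semi-algebraic instance the complexity is therefore $o(\epsilon^{-5/3})$. Without Assumption 4.2, Lemma 4.5 still gives $\mathcal O(\epsilon^{-5/2})$, the order familiar from minimax optimization.

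## 5 Convergence Rate

For $\theta<1/2$, the grid in S2 improves on Lemma 4.4(a). Let $\ell=2/\theta$ if $\theta<1/2$ and $\vartheta\ne\theta$, and let $\ell=0$ otherwise.

**Lemma 5.1.** (Proof in Appendix C.1) Under Assumption 4.2, $\Delta_k\lesssim k^\ell2^{-k/\theta}$.

**Theorem 5.2.** (Proof in Appendix C.2, Convergence Rate) Under Assumption 4.2, the sequence $X^t$ has finite length and converges to a critical point $X^\infty$. For $t\ge2$,
$$F(X^t)-F(X^\infty)\lesssim t^{-1/\alpha}\log^\ell t,\qquad\|X^t-X^\infty\|\lesssim t^{-\zeta}\log^\ell t .$$

**Remark 5.3.** For exponents above $1/4$, Theorem 5.9 of Yuan (2024) states faster rates than ours. It applies the KL inequality at a limit point of $(X^t,y^t,z^t,\beta^t)$. No such point exists, because the penalty $\beta^t\asymp t^{1/3}$ diverges. Moreover, the series bounded in Theorem 5.6 there contains the terms
$$\mathcal B_t=\big[(1/\beta^{t-1}-1/\beta^t)/\beta^{t-1}\big]^{1/2}\asymp t^{-5/6},$$
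so it is infinite. The rates also fail if the exponent is read as that of $F+\iota_{\mathcal M}$. Appendix C.3 gives a sharp minimizer that OADMM-EP cannot approach at rate $o(t^{-1/3})$.

## 6 Lower Bounds

**Theorem 6.1.** (Proof in Appendix D) There is a universal $K$ such that every $\theta\in(0,1)$ has constants $c_\theta,t_\theta>0$ with the following property. Let $r\ge1$ and $t\ge t_\theta$. Take any deterministic method that makes at most $t$ calls and returns $(X,y,z)$ with $X\in\mathcal M$. Then on some instance in $\mathcal P(\theta,K)$ with $r$ columns:

**(a)** $F(X)-F^*\ge c_\theta t^{-1/\alpha}$ and $\mathrm{dist}(X,\arg\min_{\mathcal M}F)\ge c_\theta t^{-\zeta}$.

**(b)** If $F(X)\le F(X^0)+1$, then $\mathrm{Crit}(X,y,z)\ge c_\theta t^{-1/\kappa}$.

**Remark 6.2.** (***i***) Thus the exponents in Theorems 4.6 and 5.2 are optimal on $\mathcal P(\theta,K)$. (***ii***) The condition in (b) excludes stationary points far above the start, such as maximizers. OSPL satisfies it for small $\epsilon$. (***iii***) As $t$ grows, the hard instances have larger $n,m$ and a smaller initial gap. The theorem does not exclude faster rates with dimension-dependent constants, and it does not cover randomized methods.

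## 7 Conclusions

We determined how the KL exponent governs the deterministic oracle complexity and the last-iterate rate for Problem (1). The rate changes regime at $\theta=1/2$, and the complexity changes regime at $\theta=1/2$ and $\theta=5/6$. Unlike OADMM, our method has inner loops. We leave single-loop variants and numerical evaluation to future work.

# Appendix

Appendix A treats Sections 2 and 3. Appendices B, C and D treat Sections 4, 5 and 6.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.3

Let $\Phi_\mu\le\Phi$ denote $\Phi$ with $h_\mu$ in place of $h$. Suppose $Y\in\mathcal M$, $\|Y-X\|\le d$ and $\|Y-X-V\|\le d^2/2$. Since $g^*(S)=\langle S,X\rangle-g(X)$,
$$\big|\Phi_\mu(Y,S)-Q_\mu(V)+\tfrac\lambda2\|V\|^2\big|\le\tfrac12(L_f+C_f+C_g+C_h\bar A)d^2\le\tfrac\lambda2d^2.\tag{3}$$

**Part (a).** Let $Y=\mathrm{Retr}_X(V)$, and let $\sigma_i$ be the singular values of $V$. Those of $X+V$ are $(1+\sigma_i^2)^{1/2}\ge1$. So $Y$ is the projection of $X+V$ onto the spectral-norm unit ball. This ball is convex and contains $X$, whence $\|Y-X\|\le\|V\|$. Also,
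$$\|Y-X-V\|^2=\sum_i\big((1+\sigma_i^2)^{1/2}-1\big)^2\le\|V\|^4/4 .$$
Apply (3) with $d=\|V\|$, and use $F_\mu(Y)\le\Phi_\mu(Y,S)$.

**Part (b).** Let $\Xi=Y-X$ and $V=P_X(\Xi)$. From $Y^\top Y=I_r$ we get $\Xi-V=-\frac12X\Xi^\top\Xi$. Apply (3) with $d=\|\Xi\|\ge\|V\|$. ∎

### A.2 Proof of Lemma 3.2

With $V=P_X(Y-X)$,
$$F(Z)+\eta\|Z-X\|-\tfrac{\mu C_h^2}2\overset{①}{\le}Q_\mu(V_N)+\eta\|V_N\|\overset{②}{\le}Q_\mu(V)+\eta d+\frac{2L_\mu d^2}{N^2},$$
where ① uses Lemmas 2.1 and 2.3(a), and ② uses the FISTA bound. Lemma 2.3(b) finishes the proof. ∎

## B Proofs for Section 4

We first record how the KL inequality is used. Let $Y\in\mathcal M$ and $d=\|Y-\hat X_k\|$. Suppose $\Phi(Y,\hat S_k)\le F(\hat X_k)$, and suppose $\Phi(\cdot,\hat S_k)$ has a subgradient $G$ at $Y$.

The function $\Phi$ is separable up to a smooth term, and $\hat X_k\in\partial g^*(\hat S_k)$. Hence $(G,\hat X_k-Y)\in\partial\Phi(Y,\hat S_k)$. If $k$ is large and $d$ is small, Assumption 4.2 gives
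$$\Phi(Y,\hat S_k)-\bar F\le\big(c(\|G\|+d)\big)^{1/\theta}.\tag{4}$$
This is trivial if the left side is nonpositive. In case (b) of the assumption, it holds for all $k$ and $d$.

### B.1 Proof of Lemma 4.4

**Part (a).** Put $\Lambda=3\lambda+2\bar A^2/\mu_0$ and $C=1+C_h^2/2$. The rejection in S1 and Lemma 3.2 imply that, for all $Y\in\mathcal M$,
$$F(\hat X_k)\le\Phi(Y,\hat S_k)+\eta d+\Lambda d^2+C\eta^2.\tag{5}$$
Let $Y_k$ minimize $\Phi(Y,\hat S_k)+\eta d+2\Lambda d^2$. The minimum is at most $F(\hat X_k)$, so (5) gives $\Lambda d^2\le C\eta^2$ at $Y_k$. Using (5) again,
$$0\le F(\hat X_k)-\Phi(Y_k,\hat S_k)\lesssim\eta^2 .$$
By Fermat's rule and the sum rule, $\Phi(\cdot,\hat S_k)$ has a subgradient at $Y_k$ of norm at most $\eta+4\Lambda d\lesssim\eta$. Now (4) yields $\hat\Delta_k\lesssim\eta^{1/\theta}+\eta^2$.

**Part (b).** In stage $k$, S1 makes at most $1+4^k\Delta_k$ trials, each of cost $\mathcal O(2^k)$. Since $\sum_j1/w_j=\mathcal O(1)$, S2 costs $\mathcal O(2^k)$. By Part (a), the total is $\mathcal O(2^k+2^{k(3-1/\theta)})=\mathcal O(2^{k\alpha/\theta})$. Sum over the stages and use $t\le3\tau$. ∎

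### B.2 Proof of Lemma 4.5

Consider one repetition, and let $V^*$ minimize $Q_\mu$. Section 2.3 gives $\|\nabla Q_\mu(V)\|\le\frac\lambda4\|V^*\|$. Strong convexity then gives $\|V\|\le\frac32\|V^*\|$ and
$$Q_\mu(V)\le Q_\mu(V^*)+\tfrac\lambda{16}\|V^*\|^2\le Q_\mu(0)-\tfrac{3\lambda}{16}\|V^*\|^2.\tag{6}$$
Since $\nabla Q_\mu(V)=P_Z(\nabla f(Z)-S+\mathcal A^\top z)+\lambda V$, the tested quantity is at most
$$\mu C_h+(\bar A+\lambda)\|V\|+\|\nabla Q_\mu(V)\|\le\epsilon/2+4\lambda\|V^*\| .$$
If the test fails, then $\|V^*\|>\epsilon/(8\lambda)$. By (6), Lemma 2.3(a) and $Q_\mu(0)=F_\mu(Z)$, the update then lowers $F_\mu$ by at least $a\epsilon^2$.

If the test succeeds, the triple is $\epsilon$-stationary because $z\in\partial h(y)$. It satisfies $F(Z)\le F_\mu(X)+\mu C_h^2/2\le F(X)+C_h\epsilon/4$.

An unsuccessful round $j$ ends at a point $Z$ with
$$F(Z)\le F(X)-4^ja\epsilon^2+\mu C_h^2/2\le F(X)-4^ja\epsilon^2/2 .$$
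From then on the record has value at most $F(Z)$. So S2 ensures $F(X_{k+1})\le F(Z)+2^{1-k}\sqrt r$ for all large $k$, and therefore $F^\infty\le F(Z)$. It follows that $4^j\le2\Delta/(a\epsilon^2)$.

Hence the run finishes by a round $J$ with $4^J\lesssim1+\Delta/\epsilon^2$. Round $j$ costs $\mathcal O(4^j\mu^{-1/2})=\mathcal O(4^j\epsilon^{-1/2}+2^j\epsilon^{-1})$. Summing over $j\le J$ proves the lemma. ∎

### B.3 Proof of Theorem 4.6

Let $\alpha'=\max\{1/2,3\theta-1\}$. By Lemma 4.4, the gap at the pause with budget $\tau$ is $\mathcal O(\tau^{-1/\alpha'})$. By Lemma 4.5 and a geometric sum, completing all remaining tolerances down to the first one that is at most $\epsilon$ costs
$$\mathcal O\big(\epsilon^{-1}+\tau^{-1/(2\alpha')}\epsilon^{-2}+\tau^{-1/\alpha'}\epsilon^{-5/2}\big).$$
This is at most $\tau$ once $\tau$ exceeds a constant multiple of
$$\max\{\epsilon^{-1},\ \epsilon^{-4\alpha'/(2\alpha'+1)},\ \epsilon^{-5\alpha'/(2\alpha'+2)}\}=\epsilon^{-\kappa}.$$
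The budgets double from pause to pause, and $t\le3\tau$. Note that in the formula for $\kappa$ the two fractions are used only for $\theta\ge1/2$; for $\theta\le1/2$ we have $\alpha'=1/2$ and $\kappa=1$, as in Table 1. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

For $\theta\ge1/2$ this is Lemma 4.4(a), so let $\theta<1/2$. Fix a constant $b\ge1$, to be chosen below. Write $\Gamma=\hat\Delta_k\lesssim4^{-k}$. We may assume $\Gamma>0$, and we put $s=(\Gamma/b)^\theta$. Because $2\theta<1$, we have $\Gamma/s^2\le1/b$ for large $k$.

Let $Y$ minimize $(\Phi(Y,\hat S_k)-\bar F)_++sd$ over $\mathcal M$, where $d=\|Y-\hat X_k\|$. Comparison with $\hat X_k$ gives $\Phi(Y,\hat S_k)\le F(\hat X_k)$ and $d\le\Gamma/s$. Thus $d\le s$ and $d^2\le\Gamma/b$.

If $\Phi(Y,\hat S_k)>\bar F$, then $Y$ locally minimizes $\Phi(\cdot,\hat S_k)+sd$, so (4) applies with $\|G\|\le s$. In either case,
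$$\Phi(Y,\hat S_k)-\bar F\le(2c)^{1/\theta}\Gamma/b .$$
Let $j$ be the integer for which $\mu=\mu_02^{-j}\in[\Gamma/b,2\Gamma/b)$. For large $k$ we have $j\ge1$. There are three cases.

**Case (i): $j\le k^2$ and $N_js\ge b$.** Then $\eta\le1/N_j\le s/b$. So both $\eta d$ and $d^2/(\mu N_j^2)$ are at most $\Gamma/b$. Lemma 3.2 for $Z_j$ gives $\Delta_{k+1}\le C'\Gamma/b$, with $C'$ independent of $b$. Choose $b$ so that $C'/b\le2^{-1-1/\theta}$.

**Case (ii): $j\le k^2$ and $N_js<b$.** Then $\Gamma\lesssim(w_j2^{-k})^{1/\theta}\le k^{2/\theta}2^{-k/\theta}$. If $\vartheta=\theta$, put $x=k/\theta-j$. Since $\Gamma\asymp2^{-j}$, we get $2^x\lesssim(1+x^2)^{1/\theta}$. So $x$ is bounded above, and $\Gamma\lesssim2^{-k/\theta}$.

**Case (iii): $j>k^2$.** Then $\Gamma\lesssim2^{-k^2}$.

In all cases, $\Delta_{k+1}\le2^{-1-1/\theta}\Delta_k+\mathcal O(k^\ell2^{-k/\theta})$ for large $k$. Induction gives the claim. ∎

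### C.2 Proof of Theorem 5.2

Suppose call $t$ occurs in stage $k$. Then $F(X^t)-F^\infty\le\Delta_k$. By (2) and Lemma 5.1, the remaining length of the sequence is at most
$$\sum_{i\ge k}2^i\Delta_i\lesssim k^\ell2^{-k(1-\theta)/\theta}.$$
Lemma 4.4(b) gives $2^{-k}\lesssim t^{-\theta/\alpha}$. Also $k\lesssim\log t$, since stage $i$ makes at least $2^i$ calls. Both rates follow.

The points $Y_k$ of Appendix B.1 converge to $X^\infty$. By the sum and chain rules, there are $z_k\in\partial h(\mathcal AY_k)$ with $P_{Y_k}(\nabla f(Y_k)-\hat S_k+\mathcal A^\top z_k)\to0$. The sequences $z_k$ and $\hat S_k$ are bounded, and $\partial h$ and $\partial g$ have closed graphs. Passing to a subsequence shows that $X^\infty$ is critical. ∎

### C.3 The Example in Remark 5.3

On the unit circle, take $f=-x_1/2$, $g=0$, $\mathcal AX=x_1$ and $h=|\cdot|$. The minimizer $(0,1)$ is sharp, so every KL exponent is valid there. Run OADMM-EP without extrapolation or over-relaxation, as in Section 5 of Yuan (2024). The product $\tau_0=\mu^t\beta^t>0$ is constant, and
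$$z^{t+1}=\nabla h_{\mu^t}(y^{t+1}),\qquad z^{t+1}+\beta^ty^{t+1}=z^t+\beta^tx_1^{t+1}.$$
Suppose $\|X^t-(0,1)\|=o(t^{-1/3})$. The numbers $y^{t+1}$ and $z^{t+1}$ have the same sign, and $\beta^t|y^{t+1}|\ge\tau_0|z^{t+1}|$. Thus $(1+\tau_0)|z^{t+1}|\le|z^t|+o(1)$, so $z^t\to0$ and $\beta^ty^t\to0$.

The gradient in the $X$-update is then $(-\frac12+o(1),0)$. So $x_1^t/x_2^t$ eventually increases by at least a constant times $1/\beta^t$ per step. Since $\sum_t1/\beta^t=\infty$, this is a contradiction. ∎

## D Proofs for Section 6

### D.1 Reduction to a Euclidean Construction

For large $t$, we construct $E(\xi)=e(\xi)+h_0(B\xi)$ on a Euclidean space, a point $\xi^*$, an integer $L>t$, and scales $\rho\asymp t^{-1/\kappa}$ and $\Delta\asymp t^{-1/\alpha}$. Each coordinate of the domain and of the target space of $B$ receives a positive integer *level*. The following properties will hold, with universal constants.

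- **(T1)** $e$ is $\mathcal O(1)$-smooth and $\|\nabla e(0)\|=\mathcal O(1)$. The operator norm of $B$ is at most $3$, and $h_0$ is convex and $2$-Lipschitz. Also $E\ge0=E(\xi^*)$, $\|\xi^*\|\le\frac18$ and $E(0)\le12\Delta\le1$.
- **(T2)** $\langle\nabla e(\xi),\xi-\xi^*\rangle+h_0(B\xi)-h_0(B\xi^*)\ge0$ for all $\xi$.
- **(T3)** If $\theta\le\frac12$, then $\mathrm{dist}(0,\partial E(\xi))\gtrsim\Delta^\theta$ for $\xi\ne\xi^*$. If $\theta>\frac12$, then $\mathrm{dist}(0,\partial E(\xi))\gtrsim\min\{\Delta^\theta,\sqrt{E(\xi)}\}$.
- **(T4)** Let $0\le l<L$, and let $\xi,y$ vanish above level $l$. Then $B\xi$ and $\mathrm{prox}_{\mu h_0}(y)$ vanish above level $l$, while $\nabla e(\xi)$ and $B^\top y$ vanish above level $l+1$.
- **(T5)** Let $\xi,y$ vanish above level $L-1$. Then $E(\xi)\ge\Delta$ and $\mathrm{dist}(\xi,\{E=0\})\ge\Delta^{1-\theta}$. If also $\|B\xi-y\|\le\rho$ and $z\in\partial h_0(y)$, then $\|\nabla e(\xi)+B^\top z\|\ge\rho/7$.

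We first deduce Theorem 6.1 from these properties.

**Embedding.** Let $U_1,U_2$ have orthonormal columns. Let $x$ be the first column of $X$, and put $\xi=U_1^\top x$. Define
$$\omega(\xi)=32(\|\xi\|-\tfrac14)_+^2,\quad f(X)=e(\xi)+\omega(\xi),\quad\mathcal AX=U_2B\xi,\quad h(y)=h_0(U_2^\top y).$$
For large $n$ we have $F^*=0$. We will arrange that $\xi=0$ at $X^0$.

Let $X\in\mathcal M$ satisfy $F(X)\le2$, so that $\|\xi\|\le\frac12$. Every element of $\partial h(y)$ has the form $U_2z_0$ with $z_0\in\partial h_0(U_2^\top y)$. Put
$$G_0=\nabla e(\xi)+B^\top z_0,\qquad G=G_0+\nabla\omega(\xi),\qquad\delta=\|B\xi-U_2^\top y\|\le\|\mathcal AX-y\| .$$
The matrix $\nabla f(X)+\mathcal A^\top U_2z_0$ has first column $U_1G$, and its other columns vanish. The formula for $P_X$ gives
$$\|P_X(\nabla f(X)+\mathcal A^\top U_2z_0)\|^2\ge\tfrac12\big(\|G\|^2-\langle G,\xi\rangle^2\big)\ge\tfrac14\|G\|^2.\tag{7}$$
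By (T2) and the convexity and Lipschitz continuity of $h_0$, we have $\langle G_0,\xi-\xi^*\rangle\ge-4\delta$. If $\|\xi\|>\frac14$, the component of $G_0$ along $\xi/\|\xi\|$ is therefore at least $-\frac12\|G_0\|-16\delta$. The vector $\nabla\omega(\xi)$ is a nonnegative multiple of $\xi$ and vanishes for $\|\xi\|\le\frac14$. Hence
$$\|G\|\ge\tfrac12\|G_0\|-16\delta.\tag{8}$$

**Membership in the class.** Take $y=\mathcal AX$. Then (8) gives $\|G\|\ge\frac12\|G_0\|$, and so $\|G\|\ge\frac13\|\nabla\omega\|\ge\sqrt\omega$. Together with (T3), this gives $\|G\|\gtrsim F(X)^\theta$ whenever $F(X)\le E(0)$. By (7) and (T1), the instance lies in $\mathcal P(\theta,K)$ for a universal $K$.

**Resisting oracle.** Fix large $n,m$ and any $X^0\in\mathcal M$. When query $k$ is made, choose the level-$k$ columns of $U_1$. Take them orthogonal to its earlier columns and to the first columns of $X^0$ and of all matrices queried so far. Choose the level-$k$ columns of $U_2$ in the same way, using the queried vectors. At the end, choose all remaining columns orthogonal to the output as well.

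In these coordinates, query $k$ vanishes above level $k-1$. Note that
$$\mathbb P_\mu(y)=y+U_2\big(\mathrm{prox}_{\mu h_0}(U_2^\top y)-U_2^\top y\big).$$
By (T4), each answer involves only columns already chosen. So the answers agree with the final instance, and the output vanishes above level $t<L$.

Part (a) now follows from (T5). For Part (b), suppose $F(X)\le2$ and $\mathrm{Crit}(X,y,z)\le\epsilon\triangleq\rho/400$. Let $U_2z_0$ be the point of $\partial h(y)$ nearest to $z$. Then (7) gives $\|G\|\le8\epsilon$, and (8) gives $\|G_0\|\le48\epsilon<\rho/7$. This contradicts (T5). ∎

### D.2 A Linear Block

A *block of order $N$* is the space $\mathbb R^{3N}$ with the difference operator $(D\xi)_j=\xi_j-\xi_{j+1}$, $1\le j<3N$. Let $\mathbf a$, $\mathbf b$ and $\mathbf n$ be $N^{-1/2}$ times the indicator vectors of the first $N$, the last $N$ and all coordinates. Then $\mathbf a,\mathbf b$ are orthonormal, $\mathbf n$ spans $\ker D$, $\|\mathbf n\|=\sqrt3$, and $\langle\mathbf a,\mathbf n\rangle=\langle\mathbf b,\mathbf n\rangle=1$.

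The singular values of $D$ are $2\sin\frac{j\pi}{6N}\in[1/N,2]$ for $1\le j<3N$. Hence
$$\|D^\top z\|\ge\|z\|/N,\qquad\mathrm{dist}(\xi,\ker D)\le N\|D\xi\|,\qquad|\langle\mathbf a-\mathbf b,\xi\rangle|\le\sqrt2N\|D\xi\|.\tag{9}$$
Give the $j$-th coordinates of $\xi$ and of $D\xi$ the level $\min\{N,\max\{1,j-N\}\}$. Then $\mathbf a$ is supported on level $1$ and $\mathbf b$ on level $N$. The map $D$ does not raise the highest nonzero level, and $D^\top$ raises it by at most one.

### D.3 The Construction for $\theta\le1/2$

Use one block with $N=L=t+1$. Put $\rho=1/(4N)$, $\Delta=\rho^{1/\theta}$ and $R=\Delta/\rho=\Delta^{1-\theta}$. With $u=\langle\mathbf a,\xi\rangle$ and $v=\langle\mathbf b,\xi\rangle$, define
$$e=\rho(R-u),\qquad B\xi=(D\xi,v),\qquad h_0(y,y')=\|y\|+2\rho(y'-R)_+,\qquad\xi^*=R\mathbf n .$$
Give $y'$ level $N$. Then (T4) holds. By (9),
$$E=\rho|v-R|+\rho(v-u)+\|D\xi\|\ge\rho|v-R|+\tfrac12\|D\xi\| .$$
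This gives (T1). The left side of (T2) equals $E(\xi)$, so (T2) holds.

Decomposing $\xi$ along $\mathbf n$ and using (9),
$$\|\xi-\xi^*\|\le\sqrt3|v-R|+3N\|D\xi\|\le2E(\xi)/\rho .$$
Since $E$ is convex, its subgradients at $\xi\ne\xi^*$ have norm at least $\rho/2=\Delta^\theta/2$. This is (T3).

In (T5) we have $v=y'=0$, so $E\ge\Delta$ and $\|\xi-\xi^*\|\ge R$. The last coordinate of $z$ vanishes, so $\langle\nabla e+B^\top z,\mathbf n\rangle=-\rho$. This proves (T5). ∎

### D.4 The Construction for $\theta>1/2$

We couple two chains of blocks. The first hides stationary triples, but its slope is too small for the KL inequality. The second supplies the required slope. When the second chain is finished, it activates all blocks of the first at once.

**Parameters.** For small $\rho$, put $\Delta=\rho^{\kappa/\alpha}$ and $s=\Delta^\theta$, and define
$$T=\lceil\Delta/\rho^2\rceil,\quad\nu=\min\{\rho\sqrt T,\sqrt\rho\},\quad N=\lfloor1/(6\nu)\rfloor,\quad T'=\lceil4\Delta/s^2\rceil,\quad N'=\lfloor1/s\rfloor .$$
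Since $\frac5{6\theta}\le\kappa/\alpha\le2$, we have $\Delta\ge\rho^2$ and $s\le\min\{\sqrt\Delta,\sqrt\rho\}$. Thus $\nu\ge\max\{s,\rho\}$. Moreover,
$$T'N'\asymp\Delta^{1-3\theta}=\rho^{-\kappa},\qquad TN\asymp\max\{\sqrt\Delta\,\rho^{-2},\ \Delta\rho^{-5/2}\}\ge\rho^{-\kappa}.$$
Indeed, the first entry of the maximum equals $\rho^{-\kappa}$ for $\theta\le\frac56$, and the second does for $\theta\ge\frac56$. So $L=\min\{TN,T'N'\}$ exceeds $t$ when $\rho$ is a small multiple of $t^{-1/\kappa}$.

**Variables.** The vector $\xi$ consists of blocks $\xi_1,\dots,\xi_T$ of order $N$ and blocks $\xi'_1,\dots,\xi'_{T'}$ of order $N'$. Shift the levels of $\xi_i$ and $D\xi_i$ by $(i-1)N$, and those of $\xi'_i$ and $D\xi'_i$ by $(i-1)N'$. Let
$$B_1\xi=(D\xi_i)_i,\qquad B_2\xi=(D\xi'_i)_i,\qquad B=(B_1,B_2),\qquad h_0(y_1,y_2)=\|y_1\|+\|y_2\| .$$
Put $u_i=\langle\mathbf a,\xi_i\rangle/\rho$, $v_i=\langle\mathbf b,\xi_i\rangle/\rho$, $u'_i=\langle\mathbf a,\xi'_i\rangle/s$, $v'_i=\langle\mathbf b,\xi'_i\rangle/s$ and $w=v'_{T'}$.

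**Scalar functions.** Let $H(x)=\int_0^x\min\{1,x'_+\}\,dx'$. We use the following functions.

- $\sigma(x)=H(4x)-H(4x-1)$. It is nondecreasing, equals $0$ for $x\le0$, and equals $1$ for $x\ge\frac12$.
- $q(p,u)=H(p-u)+\frac12(-u)_+^2+1-p$ for $p\in[0,1]$. It is nonnegative and nonincreasing in both arguments, and $q(1,u)=\frac12(1-u)_+^2$.
- $\phi(w)=T'-1-H(w)+H(w-T'+1)$. It is nonincreasing, has $\phi'\le-\frac12$ on $[\frac12,T'-1]$, and equals $\frac12(T'-w)_+^2$ for $w\ge T'-1$.
- $M(v)=\frac34+\frac12H(2v-1)$. It satisfies $M(v)\ge v$ and $0\le M'\le1$. Also $M=\frac34$ for $v\le\frac12$, and $M'=1$ for $v\ge1$.
- $\chi(x)=\int_0^xH'(2-\rho x')\,dx'$. It has $\chi'=1$ for $x\le1/\rho$ and $\chi'=0$ for $x\ge2/\rho$.

**The objective.** Let $\gamma=\sigma(sw/\sqrt\Delta)$, which equals $1$ when $w\ge T'-1$. Set $p_1=p'_1=1$. For $i\ge2$, set
$$p'_i=\sigma(v'_{i-1}),\qquad p_i=1-(1-\gamma)(1-\sigma(v_{i-1})).$$
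Define $e=e_0+\psi$, where
$$e_0=\rho^2\sum_{i=1}^Tq(p_i,u_i)+s^2\sum_{i=1}^{T'}q(p'_i,u'_i)+s^2\phi(w),\qquad\psi=-\rho^2\chi(\Sigma),\qquad\Sigma=\sum_{i=1}^TH(u_i-M(v_i)).$$
The point $\xi^*$ has $\xi_i=\rho\mathbf n$ and $\xi'_i=s\mathbf n$, except that $\xi'_{T'}=sT'\mathbf n$.

**Proof of (T1).** For fixed $\gamma$, the summands of $e_0$ involve disjoint groups of variables and have bounded second derivatives in $\xi$. The dependence on $\gamma$ adds one diagonal Hessian entry of size $\mathcal O(\rho^2T/\Delta)$. It also adds one row and one column of norm $\mathcal O(\rho\sqrt{T/\Delta})$. All of these are $\mathcal O(1)$.

In the variables $(u,v)$, the function $\Sigma$ is $\mathcal O(1)$-smooth. Since $(H')^2\le\min\{1,2H\}$, we have $\|\nabla\Sigma\|^2\le\min\{2T,4\Sigma\}$. Thus $|\chi''(\Sigma)|\,\|\nabla\Sigma\|^2\le8$, so $\psi$ is $\mathcal O(1)$-smooth in $\xi$. The same bound gives
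$$\|\nabla\psi\|\le\rho\min\{\sqrt{2T},\sqrt{8/\rho}\}\le3\nu\le1/(2N).\tag{10}$$
Because $M(v)\ge v$, the function $\psi$ vanishes on $\ker B_1$. By (9) and (10), $|\psi|\le\frac12\|B_1\xi\|$. Hence $E\ge e_0\ge0=E(\xi^*)$.

Finally, $E(0)\le T\rho^2+2T's^2\le12\Delta$, $\|\nabla e(0)\|\le\rho+s$, and $\|\xi^*\|\lesssim\Delta^{1-\theta}\to0$.

**Proof of (T2).** The function $e_0$ is nonincreasing in each of $u_i,v_i,u'_i,v'_i$. Each partial derivative vanishes once its variable reaches its value at $\xi^*$. So $\langle\nabla e_0,\xi-\xi^*\rangle\ge0$.

With $H'_i=H'(u_i-M(v_i))$,
$$\langle\nabla\psi,\xi-\xi^*\rangle=-\rho^2\chi'(\Sigma)\sum_iH'_i\big[(u_i-v_i)+(1-M'(v_i))(v_i-1)\big]\ge-\|B_1\xi\| .$$
The inequality uses $(1-M'(v))(v-1)\le0$, Cauchy–Schwarz, (9) and (10). Since $B\xi^*=0$, (T2) follows.

**Two gradient estimates.** Let $z\in\partial h_0(y_1,y_2)$ and $G_0=\nabla e+B^\top z$. In each block, $\nabla e_0$ is a combination of $\mathbf a$ and $\mathbf b$ with nonpositive coefficients, and $B^\top z$ is orthogonal to $\mathbf n$. In the block $\xi_i$,
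$$\langle\nabla_{\xi_i}\psi,\mathbf n\rangle=-\rho\chi'(\Sigma)H'_i\,(1-M'(v_i))\le0.\tag{11}$$
Projecting each block of $G_0$ onto $\mathbf n$ therefore gives
$$\|\nabla e_0\|\le\sqrt3\,\|G_0\|.\tag{12}$$
If $y_1\ne0$, the first part of $z$ is a unit vector. Then (9) and (10) give $\|G_0\|\ge\frac1{2N}-\|\nabla e_0\|$. If $y_2\ne0$, the primed blocks give $\|G_0\|\ge\frac1{N'}-\|\nabla e_0\|$. Combining these with (12),
$$y_1\ne0\ \Rightarrow\ \|G_0\|\ge\nu,\qquad\qquad y_2\ne0\ \Rightarrow\ \|G_0\|\ge s/3.\tag{13}$$

**Proof of (T3).** Take $y=B\xi$. If $B\xi\ne0$, apply (13) and $\nu\ge s$. Otherwise $u=v$, $u'=v'$ and $E=e_0$. By (12), it suffices to bound $\|\nabla e_0\|$ from below. There are three cases.

1. Some $v'_i<\frac12$. The first such $i$ has $p'_i=1$, so the derivative in $u'_i$ gives $\|\nabla e_0\|\ge s/2$.
2. All $v'_i\ge\frac12$ and $w\le T'-1$. The derivative in $w$ gives $\|\nabla e_0\|\ge s/2$.
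3. All $v'_i\ge\frac12$ and $w>T'-1$. Then all $p_i$ and $p'_i$ equal $1$, and
$$2e_0=\rho^2\sum_i(1-u_i)_+^2+s^2\sum_i(1-u'_i)_+^2+s^2(T'-w)_+^2\le\|\nabla e_0\|^2 .$$

**Proof of (T4).** Since $l<L$, we have $w=0$ and $\gamma=0$. The derivatives $\sigma'$, $\phi'$ and $M'$ vanish at $0$. So in any block, the $\mathbf b$-component of $\nabla e$ is nonzero only if the $v$-variable of that block is nonzero. For $i\ge2$, the $\mathbf a$-component in block $i$ of either chain is nonzero only if its $u$-variable or the preceding $v$-variable is nonzero. The proximal map of $h_0$ only rescales $y_1$ and $y_2$. Together with Appendix D.2, this gives (T4).

**Proof of (T5).** Here $v_T=w=0$, so $E\ge s^2\phi(0)\ge\Delta$. Every zero of $E$ has $w\ge T'$, so its distance from $\xi$ is at least $sT'\ge\Delta^{1-\theta}$.

If $y_1\ne0$, then $\|G_0\|\ge\nu\ge\rho$ by (13). If $y_1=0$, then $\|B_1\xi\|\le\rho$, and (9) gives $\|u-v\|\le\sqrt2N$. By the definition of $N$,
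$$\Sigma\le\sum_iH(u_i-v_i)\le\min\{N^2,\sqrt{2T}N\}\le1/\rho ,$$
so $\chi'(\Sigma)=1$. Let $i$ be the first index with $v_i<\frac12$. Then $p_i=1$, $M(v_i)=\frac34$ and $M'(v_i)=0$. By (11), the inner product of block $i$ of $G_0$ with $\mathbf n$ is at most
$$-\rho\big[(1-u_i)_++H'(u_i-\tfrac34)\big]\le-\rho/4 .$$
Hence $\|G_0\|\ge\rho/(4\sqrt3)\ge\rho/7$. This completes the proof of Theorem 6.1. ∎
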